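# A short proof of the Vapnik–Chervonenkis bound with exact rate

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** – Vayatis [12] showed that the uniform deviation of the empirical measure over a family of sets of VC dimension $V$ satisfies Chernoff's bound for the least favourable set, up to a factor $Kn^{3V+21}$. We give a one-page proof whose only external ingredient is Sauer's lemma. The idea is to put weights on the ghost sample that are complementary to the likelihood ratios carried by the true sample. Symmetrization then costs nothing in the exponent. The proof lowers the factor to $Kn^{V+2}$ and makes both $K$ and the admissible range of deviations explicit.

*MSC:* 60E15; 60F10

## 1. Introduction and motivations

Let $X_1,X_2,\dots$ be independent observations with law $\mu$ on a measurable space $\mathcal X$, and let $\mu_n$ be the empirical measure of the first $n$ of them. Throughout, $\Gamma$ is a nonempty countable family of measurable sets with finite Vapnik–Chervonenkis (VC) dimension $V$. We study

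$$\rho(\Gamma,\mu,n,\varepsilon)=\Pr\Big\{\sup_{C\in\Gamma}|\mu_n(C)-\mu(C)|>\varepsilon\Big\}.$$

Vapnik and Chervonenkis [11] bounded this tail by a polynomial in $n$ times a decreasing exponential. When nothing is known about $\mu$, the benchmark for the exponential rate is Hoeffding's $2\varepsilon^2$. Devroye [5] reached it, and Talagrand [10] found the right polynomial factor. When $\mu$ is fixed, large deviations theory prescribes a rate given by the Kullback information (see Wu [14] and Vayatis and Azencott [13]). Vayatis [12, Theorem 2.1] proved a non-asymptotic bound with exactly this rate. The aim of this note is to simplify the proof of his theorem.

The difficulty lies in symmetrization. Adding a ghost sample of size $m$ replaces $\mu(C)$ by the frequency of $C$ in the pooled sample, and this perturbs the rate. In [12] the perturbation is made negligible by taking $m$ of order $n^3$. The pooled frequencies are then controlled by a second uniform deviation inequality, which rests on packing numbers, concentration of Rademacher processes and estimates from [10].

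The closest later results known to us sharpen the comparison between the two samples. Catoni [1], [2, Chapter 3] uses exponential moments and integrates out a ghost sample of arbitrary size by convexity; in [2] he keeps the exact Bernoulli log-Laplace transform. Leboeuf, LeBlanc and Marchand [6] invert the hypergeometric tail. These arguments are elementary, but the perturbation is still present. To extract the exact rate from them, one would have to let $m/n$ grow with $n$ and estimate the error uniformly over $\Gamma$. Portier [7] recently gave a short proof of relative deviation bounds through Jensen's inequality, with sub-Gaussian rather than exact rates.

In the proof below there is no perturbation to estimate. Chernoff's method [3] attaches to a set $C$ a likelihood ratio $\prod_{i\le n} f_C(X_i)$. For a fixed $\theta$, we give each true observation the weight $\theta f_C(X_i)$ and each ghost observation the weight $1-\theta f_C(X_i)$. The ghost weights have mean $1-\theta$ whatever $C$ is, so they can be brought inside the supremum. Moreover, the products of the weights sum to one over all ways of splitting the pooled sample, whatever its frequencies are.

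The ghost sample and the average over splittings come from [11], and the use of unequal sample sizes from [5]. Integrating the ghost sample under an exponential moment is done in [1, 2, 7]. Our counting step is the usual one in the method of types [4] and in Shtarkov's bound for sums of maximized likelihoods [9]. The ingredient that we have not found elsewhere is the complementary weighting.

**Notations.** The *trace* of $C$ on points $x_1,\dots,x_N$ is the set $\{i\le N: x_i\in C\}$. Let $s(\Gamma,N)$ be the largest number of distinct traces that $\Gamma$ can have on $N$ points. Sauer's lemma [8] gives

$$s(\Gamma,N)\le\sum_{j=0}^{V}\binom Nj\le (N+1)^V. \tag{1}$$

The Kullback information between two Bernoulli laws is

$$H(a,q)=a\ln\frac aq+(1-a)\ln\frac{1-a}{1-q}.$$

We use the usual conventions at $0$ and $1$, and set $H(a,q)=+\infty$ for $a\notin[0,1]$. Note that $H(1-a,1-q)=H(a,q)$. Put

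$$J=\{\mu(C):C\in\Gamma\},\qquad \Lambda_q(\varepsilon)=H(q+\varepsilon,q)\wedge H(q-\varepsilon,q),\qquad \Lambda(\varepsilon)=\inf_{q\in J}\Lambda_q(\varepsilon).$$

In the terminology of [12], a point $p$ where the infimum is attained is a *critical value*, and then $\Lambda(\varepsilon)=\Lambda_p(\varepsilon)$. We do not need such a point to exist.

## 2. Main results

**THEOREM 2.1.** – *Let $\varepsilon>0$ be such that $\varepsilon\le\mu(C)\le1-\varepsilon$ for at least one $C\in\Gamma$. Then, for every $n\ge1$,*

$$\rho(\Gamma,\mu,n,\varepsilon)\le K\,n^{V+2}\exp\{-n\Lambda(\varepsilon)\},\qquad K=4\cdot22^{V+1}. \tag{2}$$

*Remark 2.2.* – This contains Theorem 2.1 of [12], which is (2) for $\varepsilon$ small enough, with the power $3V+21$ and an unspecified constant. Indeed, if $J$ contains some $q_0\in(0,1)$, our hypothesis holds for all $\varepsilon\le q_0\wedge(1-q_0)$. Otherwise $J\subset\{0,1\}$, and $\rho=0$ because $\Gamma$ is countable.

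*Remark 2.3.* – The variants in Remarks 2.3 and 2.4 of [12] follow too. If $n\varepsilon^3\ge1$, then $n\le(n\varepsilon^2)^3$, so (2) holds with the factor $K(n\varepsilon^2)^{3V+6}$. The one-sided bound is inequality (8) below with $R=\inf_{q\in J}H(q+\varepsilon,q)$, a choice allowed by (10).

The theorem is deduced from a maximal inequality for likelihood ratios.

**PROPOSITION 2.4.** – *Let $n\ge1$ and $L\ge2$ be integers, and let $N=Ln$. For each $C\in\Gamma$, let $f_C:\mathcal X\to[0,L]$ be constant on $C$ and constant on its complement, with $\int f_C\,d\mu=1$. Then*

$$\mathbb E\,\sup_{C\in\Gamma}\prod_{i=1}^n f_C(X_i)\le (n+1)(N+1)\,s(\Gamma,N). \tag{3}$$

We prove the proposition in Section 3. In Section 4 we choose the densities $f_C$ and conclude with Markov's inequality. All suprema are measurable since $\Gamma$ is countable.

## 3. Proof of Proposition 2.4

Put $\theta=1/L$. For $C\in\Gamma$ and $I\subset\{1,\dots,N\}$, define

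$$W_C(I)=\prod_{i\in I}\theta f_C(X_i)\prod_{i\le N,\ i\notin I}\big(1-\theta f_C(X_i)\big).$$

These weights are nonnegative. For every sample and every $C$, their sum over all subsets $I$ is

$$\sum_I W_C(I)=\prod_{i=1}^N\big(\theta f_C(X_i)+1-\theta f_C(X_i)\big)=1. \tag{4}$$

We estimate in two ways the random variable

$$S=\sum_{|I|=n}\ \sup_{C\in\Gamma}W_C(I).$$

### 3.1. Upper bound

Fix $X_1,\dots,X_N$. Call a *cell* any nonempty collection of the form

$$\{I:\ |I|=n,\ |I\cap T|=k\},$$

where $0\le k\le n$ and $T$ is the trace of a member of $\Gamma$ on $X_1,\dots,X_N$. There are at most $(n+1)\,s(\Gamma,N)$ cells.

Given $C$ and an $n$-element set $I$, let $T$ be the trace of $C$, and let $A$ be the cell defined by $T$ and $k=|I\cap T|$. Then $I\in A$. Since $f_C(X_i)$ depends only on whether $i\in T$, the function $W_C$ is constant on $A$. Thus (4) gives $W_C(I)\le1/|A|$. Summing over cells $A$, each of which contributes exactly one to the double sum, we get

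$$S\le\sum_{|I|=n}\ \sum_{A\ni I}\frac1{|A|}\le(n+1)\,s(\Gamma,N). \tag{5}$$

### 3.2. Lower bound

Let $M$ denote the left-hand side of (3), and fix $I$ with $|I|=n$. By independence and $\int f_C\,d\mu=1$,

$$\mathbb E\big[W_C(I)\,\big|\,(X_i)_{i\in I}\big]=\theta^n(1-\theta)^{N-n}\prod_{i\in I}f_C(X_i).$$

A supremum of conditional expectations is at most the conditional expectation of the supremum. Also, $(X_i)_{i\in I}$ has the same law as $(X_1,\dots,X_n)$. Hence $\mathbb E\sup_C W_C(I)\ge\theta^n(1-\theta)^{N-n}M$, and

$$\mathbb E S\ge\binom Nn\theta^n(1-\theta)^{N-n}\,M\ge\frac{M}{N+1}. \tag{6}$$

The last step holds because the integer $n=N\theta$ is the most likely of the $N+1$ values of a binomial variable with parameters $(N,\theta)$. Together, (5) and (6) give (3). □

## 4. Proof of Theorem 2.1

### 4.1. One-sided deviations

Let $R$ be a real number such that

$$R\le2\varepsilon\qquad\text{and}\qquad R\le H(q+\varepsilon,q)\quad\text{for all }q\in J. \tag{7}$$

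We claim that

$$\Pr\Big\{\sup_{C\in\Gamma}\big(\mu_n(C)-\mu(C)\big)>\varepsilon\Big\}\le(n+1)(21n+1)\,s(\Gamma,21n)\,e^{-nR}. \tag{8}$$

We use Proposition 2.4 with $L=21$, chosen because $\ln 21>3$. Let $C\in\Gamma$ and $q=\mu(C)$. If $q\ge1-\varepsilon$, then $\mu_n(C)>q+\varepsilon$ is impossible, and we take $f_C=1$. Otherwise, let $f_C$ equal $u$ on $C$ and $v$ on its complement, where

$$(u,v)=\begin{cases}\Big(\dfrac{q+\varepsilon}{q},\ \dfrac{1-q-\varepsilon}{1-q}\Big)&\text{if }20q\ge\varepsilon,\\[3mm] \Big(\dfrac{21}{1+20q},\ \dfrac1{1+20q}\Big)&\text{if }20q<\varepsilon.\end{cases}$$

The first line is Chernoff's change of measure, and the second is a bounded substitute for very small sets. In both cases $qu+(1-q)v=1$ and $0<v\le u\le21$, so the proposition applies.

If $\mu_n(C)>q+\varepsilon$, then, since $u\ge v$,

$$\frac1n\sum_{i=1}^n\ln f_C(X_i)\ge(q+\varepsilon)\ln u+(1-q-\varepsilon)\ln v. \tag{9}$$

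In the first case, the right-hand side equals $H(q+\varepsilon,q)$. In the second, it equals

$$(q+\varepsilon)\ln21-\ln(1+20q)\ge3\varepsilon-20q\ge2\varepsilon.$$

By (7), it is at least $R$ in both cases. The event in (8) therefore implies $\sup_C\prod_{i\le n}f_C(X_i)\ge e^{nR}$. Markov's inequality and (3) now give (8).

### 4.2. Two-sided deviations

By hypothesis, there is some $q_0\in J\cap[\varepsilon,1-\varepsilon]$, and it satisfies $q_0(1-q_0)\ge\varepsilon/2$. Applying $\ln x\le x-1$ to both terms of $H$ gives

$$H(q_0\pm\varepsilon,q_0)\le\frac{\varepsilon^2}{q_0(1-q_0)}\le2\varepsilon. \tag{10}$$

Hence $R=\Lambda(\varepsilon)$ satisfies (7). It also satisfies (7) for the family of complements of the members of $\Gamma$, because $H(1-q+\varepsilon,1-q)=H(q-\varepsilon,q)$. That family has as many traces as $\Gamma$, and its upward deviations are the downward deviations of $\Gamma$. Adding the two instances of (8) and using (1), we obtain

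$$\rho(\Gamma,\mu,n,\varepsilon)\le2(n+1)(21n+1)^{V+1}e^{-n\Lambda(\varepsilon)}\le4\cdot22^{V+1}\,n^{V+2}e^{-n\Lambda(\varepsilon)}.$$

This proves Theorem 2.1. □

*Remark 4.1.* – In [12], $\Lambda_q(\varepsilon)$ is written down only for $\varepsilon<q<1-\varepsilon$. Our extension to all $q$ does not change the infimum when $\varepsilon$ is small. Indeed, $\partial_a^2H(a,q)\ge1/(2\varepsilon)$ for $0<a<1\wedge2\varepsilon$. Taylor's formula thus gives $\Lambda_q(\varepsilon)\ge\varepsilon/4$ for $q\le\varepsilon$, and by symmetry for $q\ge1-\varepsilon$. On the other hand, for any $q_0\in J\cap(0,1)$, (10) gives $\Lambda(\varepsilon)<\varepsilon/4$ as soon as $\varepsilon<q_0(1-q_0)/4$.

*Remark 4.2.* – The hypothesis on $\varepsilon$ cannot simply be dropped if $K$ is to depend on $V$ alone. Take $\mu$ uniform on $m$ points, $\Gamma$ the family of singletons, $n=1$ and a fixed $\varepsilon\in(0,1)$. For large $m$ we have $V=1$ and $\rho=1$, whereas $\Lambda(\varepsilon)\to\infty$ as $m\to\infty$.

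## 5. Open issues

Two questions from Section 6 of [12] are not settled here.

- *The polynomial factor.* The target proposed there is $(n\varepsilon^2)^{V-1/2}$, as in the universal bound of [10]. Our exponent $V+2$ has the desired coefficient of $V$, but the variable is still $n$. Counting all the traces on the pooled sample seems too crude to produce $n\varepsilon^2$.
- *Classes of functions.* Identity (4) and the lower bound (6) hold for any countable family of densities bounded by $L$. Only the count in Section 3.1 uses the fact that each density is determined by a set and two values. A functional version would need a substitute for that count.
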